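# A Square-Root Law for the Memory of Online Multi-Kernel Learning with Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

*Abstract*—Random feature-based online multi-kernel learning (RF-OMKL) keeps one weight for each of its $D$ features. We ask how much of this memory is needed to compete with the best combination of kernels. We allow any dictionary of normalized kernels on these features, finite or infinite. This covers every bounded symmetric convex class of linear predictors. Suppose that the Rademacher complexity of the class on $\ell$ points is at most $\sqrt{V\ell}$. We propose an algorithm (named RootOMKL) that carries $S$ bits between rounds and has regret $\tilde{\mathcal O}(\sqrt{DT}+T\sqrt{VD}/S)$ for convex Lipschitz losses, against an adaptive adversary. Average regret $\epsilon$ thus costs $\tilde{\mathcal O}(\sqrt{D\cdot V/\epsilon^2})$ bits, the geometric mean of the dimension and the usual sample size. For smooth losses and an oblivious adversary, the second term improves to $TVD/S^2$. For $S$ below a constant fraction of $D$, we construct dictionaries on which both memory terms are optimal up to logarithms, even for i.i.d. data. We also determine the whole worst-case memory–regret curve, up to logarithms, for Lipschitz losses over norms with a strongly convex regularizer of range $\mathcal O(\log D)$. The learner is improper, and workspace used within a round is not counted.

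*Index Terms*—Multiple kernel learning, online learning, random features, memory-bounded learning, lower bounds.

## I. INTRODUCTION

A device that learns from a data stream must summarize the past in a state of limited size. For kernel methods, random features [1] make this size independent of the length of the stream. With $n$ kernels and $s$ features per kernel, the state consists of $D=ns$ weights.

Raker [2] uses these weights to compete with the best single kernel. Hong and Chae [3] argued that the right benchmark is the best *combination* of kernels, and asked whether it can be reached at the same low complexity. Their algorithm, BestOMKL, does so under a condition on its own iterates. Convex formulations based on group norms need no such condition [4], [5], and second-order methods are available for the square loss [6]. All these methods store at least $D$ numbers when run on $D$ features.

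Smaller states are known to suffice for prediction with $n$ experts [7], [8], [9]. With $S$ bits, Peng and Rubinstein [9] obtained regret $\tilde{\mathcal O}(\sqrt{nT/S})$ against an oblivious adversary, matching the lower bound of [7]. Against an adaptive adversary they obtained $\tilde{\mathcal O}(\sqrt{nT/S}+T\sqrt n/S)$. They left structured sets of experts as a direction for future work. Memory has also been studied for particular statistical problems, such as sparse regression [10], [11]. To our knowledge, no bound sublinear in $D$ was known for general convex classes.

**Our contributions:** We consider an arbitrary kernel dictionary on $D$ features. Its statistical complexity is measured by a number $V\le D$, which is $\mathcal O(\log 2n)$ for a dictionary of $n$ kernels.

- For every dictionary and every convex Lipschitz loss, $\tilde{\mathcal O}(\sqrt{VD}/\epsilon)$ bits give average regret $\epsilon$ after $\tilde{\mathcal O}(D/\epsilon^2)$ rounds, against an adaptive adversary. For smooth losses and an oblivious adversary, $\tilde{\mathcal O}(\sqrt{VD/\epsilon})$ bits suffice (Theorem 1).
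- Both bounds are optimal up to logarithms in the worst case over dictionaries, as long as they are below $D$. In particular, one dictionary admits regret $\mathcal O(\sqrt{T\log D})$ with unlimited memory, yet forces linear regret on i.i.d. data with $\sqrt D$ bits (Theorem 3).
- Suppose that the comparator class is the unit ball of a norm with a strongly convex regularizer of range $\mathcal O(\log D)$. Then the regret for Lipschitz losses is $\tilde{\mathcal O}(\sqrt{DT/S}+T\sqrt D/S)$ for $S\le D$ (Theorem 2). This curve is optimal in the worst case over such norms (Corollary 1).

The last curve is the adaptive curve of [9]. For scalar prediction, it therefore holds for every norm in this family, with no symmetry or coordinate structure. Our theorem does not contain that of [9], whose learner must name an expert and faces arbitrary loss vectors. The closest precursor of our lower bound is the hidden matching bound of [12], which can be read as an $\Omega(D^{1/4})$ memory bound for the trace norm.

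Section II defines the problem, and Section III explains why the standard ways of saving memory fall short. Section IV presents the algorithm and the bounds. Section V gives examples, and Section VI concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote large and small positive absolute constants, whose values may change. We set $\Lambda=\lceil\log_2(16DT)\rceil$, and $\tilde{\mathcal O}$ hides powers of $\Lambda$. Information is measured in nats.

## II. PROBLEM STATEMENT

Let $z:\mathcal X\to\mathbb R^D$ be a bounded feature map whose values span $\mathbb R^D$. A *dictionary* is a nonempty set $\mathcal Q$ of positive semidefinite matrices. Each $Q\in\mathcal Q$ defines a kernel $\kappa_Q(x,x')=z(x)^\top Qz(x')$, and we require $\kappa_Q(x,x)\le1$. The comparator class is the convex hull of the unit balls of these kernels:
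$$
\mathcal W=\overline{\rm conv}\{Q^{1/2}a:\ Q\in\mathcal Q,\ \|a\|\le1\},\qquad
\|\theta\|_{\mathcal Q}\triangleq\max_{w\in\mathcal W}w^\top\theta. \tag{1}
$$
Thus $|w^\top z(x)|\le1$ for $w\in\mathcal W$. Conversely, every compact symmetric convex set with this property is of the form (1), with $\mathcal Q=\{ww^\top:w\in\mathcal W\}$.

The framework of [3] is the case in which $z$ stacks $n$ random feature vectors of length $s$, and $Q={\rm diag}(q_1I_s,\dots,q_nI_s)$ for a probability vector $q$. Then $\mathcal W$ consists of the vectors $(q_1w_1,\dots,q_nw_n)$ with $\|w_i\|\le1$.

Let $V\ge1$ be the smallest number such that
$$
\mathbb E\Big\|\sum_{j=1}^{\ell}\varepsilon_jz(x_j)\Big\|_{\mathcal Q}\le\sqrt{V\ell}
\quad\text{for all }\ell\text{ and all }x_1,\dots,x_\ell, \tag{2}
$$
where the $\varepsilon_j$ are independent random signs. The usual sample size for excess risk $\epsilon$ is then $\mathcal O(V/\epsilon^2)$.

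In round $t$, the learner receives $x_t$, predicts $\hat y_t\in[-2,2]$, and receives $y_t$. The prediction need not come from a function in the class. With $z_t=z(x_t)$, we define
$$
{\rm regret}_T=\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\mathcal L(w^\top z_t,y_t). \tag{3}
$$
An *oblivious* adversary fixes the data in advance. An *adaptive* adversary may choose them from the predictions made so far, but does not see the learner's state. By conditioning on its coins, we take the adversary to be deterministic.

An *$S$-bit learner* carries at most $S$ bits from one round to the next. These include any random seeds that it wishes to reuse. Within a round it may use $t$, the current example, fresh coins, the fixed description of $(z,\mathcal Q)$, and unrestricted computation. This is also the model of the lower bound in [9].

## III. LIMITATION OF THE EXISTING ALGORITHMS

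We first choose coordinates. By the Kiefer–Wolfowitz theorem [13], there is a distribution $\pi$ on at most $D(D+1)/2$ points of the closure of $z(\mathcal X)$ such that $z(x)^\top(\mathbb E_\pi uu^\top)^{-1}z(x)\le D$ for all $x$. A linear change of coordinates leaves (2) and (3) unchanged, so we assume from now on that
$$
D\,\mathbb E_{u\sim\pi}[uu^\top]=I,\qquad \|z(x)\|\le1,\qquad \|w\|^2=D\,\mathbb E_\pi(w^\top u)^2\le D\quad(w\in\mathcal W). \tag{4}
$$

Mirror descent needs the cumulative gradient $G=\sum_tg_tz_t$, where $g_t$ is the derivative of the loss. There are three standard ways to avoid storing it.

1. *Sketch the gradient.* An $m$-dimensional sketch recovers $G$ with $\|\cdot\|_{\mathcal Q}$-error about $\sqrt{VD/m}\,\|G\|$. Sketch sizes of this squared-width form are familiar from [14]. Since $\|G\|$ can be of order $T$, the guarantee is useful only for $m>VD$.
2. *Learn on fewer random features.* With $m$ features, the usual approximation term is $\|w\|T/\sqrt m$. Since $\|w\|$ can be $\sqrt D$, the guarantee is useful only for $m>D$.
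3. *Use small-memory expert algorithms.* The algorithms of [8], [9] can be boosted to a convex hull [15]. The number of rounds then grows with the number of experts, which can be exponential for a general dictionary.

This raises the question: *can every statistically simple dictionary be learned in polynomially many rounds with far fewer bits than features?*

Our answer combines the first two methods. We use the random features to force $\|G\|$ down to about $T/\sqrt m$. The sketch then has error about $T\sqrt{VD}/m$, so the two gains multiply.

## IV. MAIN RESULTS

### A. The Proposed Algorithm

We assume that $T$ is a power of two. Otherwise, we append rounds with $z_t=0$ and zero loss. The parameters are an integer $m\le DT$, powers of two $b\le L\le T$, a regularizer $\psi$ on $\mathcal W$, and step sizes $\eta_J$.

A *block* is a dyadic subinterval of $[T]$ of length at least $b$. A *leaf* is a block of length $b$. A *sibling pair* $(I,I')$ consists of the left and right halves of a block that is not a leaf. We write
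$$G_I=\sum_{t\in I}g_tz_t,$$
with $g_t$ defined below.

**Step 1 (prediction):** A *test* is attached to a block $I$. In each round $t\in I$ it supplies a value $v_t\in[-1,1]$ before the prediction is made. Let $\bar v_t$ be $v_t$ rounded toward zero to a multiple of $1/T$. The test stores the score $a=\sum_{\tau\in I,\tau<t}g_\tau\bar v_\tau$.

For each test, put $\nu=1/(2\sqrt{|I|})$, and let $j$ be the number of rounds of $I$ already completed. With $K\le2T(m+1)$ denoting the total number of tests, compute
$$
p_t=-\frac1K\sum_{\text{current tests}}\nu\,e^{-\nu^2j}\sinh(\nu a)\,\bar v_t. \tag{5}
$$
The prediction $\hat y_t$ is $p_t$ clipped to $[-2,2]$ and rounded in the same way.

After receiving $y_t$, choose a subgradient $g'_t\in[-1,1]$ of $\mathcal L(\cdot,y_t)$ at $\hat y_t$ by a fixed rule. If $|\hat y_t|=2$ and $g'_t\hat y_t<0$, set $g_t=0$. Otherwise, let $g_t$ be $g'_t$ rounded in the same way.

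**Step 2 (random tests):** Each block of length at most $L$ has $m$ random tests, drawn independently when the block begins. Each uses a $2\Lambda$-wise independent uniform sign vector $\sigma\in\{\pm1\}^D$. Its value is $\sigma^\top z_t/(2\sqrt\Lambda)$, clipped to $[-1,1]$.

**Step 3 (gradient sketches):** For each sibling pair $(I,I')$, draw $24\Lambda$ independent lists of $m$ i.i.d. points from $\pi$ when $I$ begins. For each point $u$, accumulate $u^\top G_I$, rounding each summand to a multiple of $1/(DT^2)$. Up to this rounding, a list $u_1,\dots,u_m$ yields the estimate
$$
\frac Dm\sum_{j=1}^m(u_j^\top G_I)\,u_j. \tag{6}
$$
When $I$ ends, select the estimate that is the center of the smallest $\|\cdot\|_{\mathcal Q}$-ball containing more than half of the estimates. Call it $\hat G_I$, and keep its list and coefficients until $I'$ ends. These lists do not affect any prediction made during $I$.

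**Step 4 (leader tests):** Each block $J$ has one further test. In round $t\in J$, let $\theta$ be the sum of $\hat G_I$ over the sibling pairs $(I,I')$ inside $J$ with $t\in I'$. The test has value $w_t^\top z_t$, where
$$
w_t=\operatorname*{argmax}_{w\in\mathcal W}\{w^\top\theta-\psi(w)/\eta_J\}. \tag{7}
$$
The vector $w_t$ is recomputed in each round and is not stored.

---

**Algorithm 1** The Proposed RootOMKL

1. **Input:** $(z,\mathcal Q)$, $m$, $b$, $L$, $\psi$, and $\{\eta_J\}$.
2. **Iteration:** $t=1,\dots,T$
   - Draw the sign vectors and lists of the blocks that begin at $t$.
   - Receive $x_t$, evaluate the current tests, and predict via (5).
   - Receive $y_t$, compute $g_t$, and update the scores and sketches.
   - Select $\hat G_I$ if a left half $I$ ends at $t$, and discard expired data.

---

A sign vector needs an $\mathcal O(\Lambda^2)$-bit seed. An index of a point of $\pi$, a coefficient, and a score each need $\mathcal O(\Lambda)$ bits. At most two blocks of each length are represented at any time. Hence the state has $\mathcal O(m\Lambda^3)$ bits.

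The individual devices are known. Step 1 is a coin-betting rule with a constraint reduction [16], [17]. Step 2 uses the sign sketches of [18]. Step 3 combines Maurey's sampling method [19], a metric median [20], and the binary tree of [21]. Our contribution lies in coupling Steps 2 and 3, and in the analysis of (7) across scales.

### B. Regret Analysis

**Assumption 1.** The loss $\mathcal L(\cdot,y)$ is convex and 1-Lipschitz on $[-2,2]$.

**Assumption 2.** Its derivative exists and is 1-Lipschitz on $[-2,2]$.

For example, $(\hat y-y)^2/6$ with $|y|\le1$ satisfies both. The upper bounds below hold with probability at least $1-1/T$. Since ${\rm regret}_T\le3T$, they also hold in expectation.

**Theorem 1:** For every dictionary and all $S,T\ge1$, there are $S$-bit learners with the following guarantees.

(a) Under Assumption 1, against an adaptive adversary,
$${\rm regret}_T\le\tilde{\mathcal O}\Big(\sqrt{DT}+\frac{T\sqrt{VD}}S\Big).$$

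(b) Under Assumptions 1 and 2, against an oblivious adversary,
$${\rm regret}_T\le\tilde{\mathcal O}\Big(\sqrt{DT}+\frac{TVD}{S^2}\Big).$$

*Proof:* We use four lemmas. Under Assumption 2, let $g_t^\circ$ be the derivative of the loss at the prediction of a minimizer in (3). Put $H_I=\sum_{t\in I}(g_t-g_t^\circ)^2$ and $H=H_{[T]}$.

**Lemma 1:** Under Assumption 1, every test on a block $I$ satisfies $|\sum_{t\in I}g_tv_t|\le C\Lambda\sqrt{|I|}$, and
$${\rm regret}_T\le6+\|G_{[T]}\|_{\mathcal Q}.$$
If Assumption 2 also holds, $H/4$ may be subtracted from the right-hand side.

*Proof:* See Appendix A. ∎

**Lemma 2:** There is $\gamma=C\Lambda^{3/2}$ such that each statement below holds with probability at least $1-1/(2T)$, simultaneously for all blocks of length at most $L$.

(a) If $m\ge16\Lambda L$, then $\|G_I\|\le\gamma\sqrt{|I|}$, even against an adaptive adversary.

(b) If $m\ge384\Lambda^2$, Assumption 2 holds, and the adversary is oblivious, then $\|G_I\|\le\gamma\sqrt{|I|}\,\big(1+\sqrt{H_I/m}\big)$.

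*Proof:* See Appendix B. ∎

**Lemma 3:** Let $E_I=\hat G_I-G_I$. There is $\alpha=C\sqrt{\Lambda VD/m}$ such that, with probability at least $1-1/(2T)$, every sibling pair $(I,I')$ satisfies
$$\|E_I\|_{\mathcal Q}\le\alpha\|G_I\|+3/T.$$

*Proof:* See Appendix C. ∎

**Lemma 4:** Let $\psi:\mathcal W\to[0,U]$ be continuous and 1-strongly convex with respect to a norm whose dual is $\|\cdot\|_*$. Then every block $J$ satisfies
$$
\|G_J\|_{\mathcal Q}\le\frac U{\eta_J}+C\Lambda\sqrt{|J|}+\frac{\eta_J}2\sum_{\text{leaves }I}\|G_I\|_*^2
+\sum_{(I,I')}\min\big\{2\|E_I\|_{\mathcal Q},\ \eta_J\|E_I\|_*\|G_{I'}\|_*\big\}, \tag{8}
$$
where the sums run over the leaves and sibling pairs inside $J$.

*Proof:* See Appendix D. ∎

Take $m=\min\{\lfloor S/(C\Lambda^3)\rfloor,DT\}$. We may assume that $T\ge D$ and $m\ge C\Lambda^3$, since otherwise the bounds hold for the learner that always predicts zero. It suffices to prove the bounds with $m$ in place of $S$.

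Set $b=L$, $\psi(w)=\|w\|^2/2$, and $\eta_J=\eta=\sqrt{D/T}$. By (4), we can take $U=D/2$. There are at most $\Lambda$ block lengths and fewer than $T$ sibling pairs. Lemmas 3 and 4, with the triangle inequality, therefore give
$$
\|G_{[T]}\|_{\mathcal Q}\le C\Lambda\sqrt{DT}+\frac\eta2\sum_{\text{leaves}}\|G_I\|^2+2\Lambda\alpha\sum_{\text{leaves}}\|G_I\|. \tag{9}
$$
The last term is absent if $L=T$.

For (a), let $L$ be the largest power of two not exceeding $\min\{T,m/(16\Lambda)\}$. By Lemma 2(a), the second term of (9) is at most $\gamma^2\sqrt{DT}/2$. If $L<T$, the last term is at most
$$2\Lambda\alpha\gamma T/\sqrt L=\tilde{\mathcal O}(T\sqrt{VD}/m).$$
Lemma 1 now gives (a).

For (b), let $L$ be the largest power of two not exceeding $\min\{T,m/(8\gamma^2\eta)\}$. By Lemma 2(b), the second term of (9) is at most
$$\eta\gamma^2(T+LH/m)\le\gamma^2\sqrt{DT}+H/8.$$
Put $\chi=2\Lambda\alpha\gamma/\sqrt m=\tilde{\mathcal O}(\sqrt{VD}/m)$. If $L<T$, then $m/L\le16\gamma^2\eta$. By the Cauchy–Schwarz inequality, the last term of (9) is at most
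$$
\chi T\sqrt{m/L}+\chi\sqrt{TH}\le2\gamma\big(\chi^2T+\sqrt{DT}\big)+2\chi^2T+H/8.
$$
The two terms $H/8$ cancel against $-H/4$ in Lemma 1, which gives (b). ∎

Restarting the learner every $T_0=\tilde{\mathcal O}(D/\epsilon^2)$ rounds gives expected regret at most $\epsilon T$ for all $T\ge T_0$. The memory is $\tilde{\mathcal O}(\sqrt{VD}/\epsilon)$ in case (a) and $\tilde{\mathcal O}(\sqrt{VD/\epsilon})$ in case (b). The logarithms then depend only on $D/\epsilon$.

The number of rounds can be reduced when a better regularizer is available.

**Assumption 3.** The set $\mathcal W$ is the unit ball of a norm, and there is a continuous $\psi:\mathcal W\to[0,U]$, with $U\ge1$, that is 1-strongly convex with respect to this norm.

This is the standard condition under which mirror descent has regret $\sqrt{2UT}$; see [22] for its generality. It implies $V\le2U$ (Appendix D).

**Theorem 2:** Under Assumptions 1 and 3, for every $S\le D$ there is an $S$-bit learner such that, against an adaptive adversary,
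$${\rm regret}_T\le\tilde{\mathcal O}\Big(U\sqrt{\frac{VDT}S}+\frac{T\sqrt{VD}}S\Big).$$

*Proof:* Choose $m$ and $L$ as in Theorem 1(a), and set $b=1$. As before, we may assume $m\ge C\Lambda^3$. We work on the events of Lemmas 2(a) and 3. Put
$$\Delta=\alpha\gamma+3,\qquad r=C'U\Lambda\Delta,\qquad \eta_J=\frac{4U}{r\sqrt{|J|}},$$
where $C'$ is a large constant. Then $\|E_I\|_{\mathcal Q}\le\Delta\sqrt{|I|}$ whenever $|I|\le L$. In Lemma 4 we now have $\|\cdot\|_*=\|\cdot\|_{\mathcal Q}$.

We claim that $\|G_J\|_{\mathcal Q}\le r\sqrt{|J|}$ for $|J|\le L$, and argue by induction on the length. Each leaf has $\|G_I\|_{\mathcal Q}\le1$. There are $|J|/(2\ell)$ sibling pairs in $J$ with halves of length $\ell$. By the induction hypothesis, each contributes at most $\eta_J\Delta r\ell$ to (8). Hence
$$
\|G_J\|_{\mathcal Q}\le\sqrt{|J|}\Big(\frac r4+C\Lambda+\frac{2U}r+2U\Lambda\Delta\Big)\le r\sqrt{|J|},
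$$
which proves the claim.

For $J=[T]$, the same calculation bounds all terms of (8) except the pairs whose halves are longer than $L$. For these pairs, $\|G_I\|\le\gamma|I|/\sqrt L$ by the triangle inequality, and we use the first entry of the minimum. They contribute at most $2\Lambda\alpha\gamma T/\sqrt L+6$, and occur only if $L<T$. Since $r=\tilde{\mathcal O}(U\sqrt{VD/m})$, Lemma 1 completes the proof. ∎

### C. Matching Lower Bounds

**Theorem 3:** Let $k$ and $S$ be integers with $1\le k,S\le cD$, and put $\epsilon=\min\{1,\sqrt{kD}/S\}$. There is a dictionary on at most $D$ features with the following properties.

(a) It has $V\le Ck\ln D$, and a learner with unlimited memory has regret at most $C\sqrt{kT\ln D}$ under Assumption 1. If $k=1$, Assumption 3 holds with $U\le C\ln D$.

(b) For every $T$ and every $S$-bit learner, some i.i.d. data sequence with $|y_t|\le1$ forces expected regret at least $c\epsilon T$ for the absolute loss. For the square loss, the corresponding bound is $c\epsilon^2T$.

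*Proof:* The dictionary is built from a random code. Let $d$ and $\mu\ge\max\{20,\sqrt d\}$ be integers, and put
$$N=\lceil e^{3\mu}\rceil,\qquad\lambda=5\sqrt\mu,\qquad\rho=\frac1{100\sqrt\mu}.$$
A *noisy copy* of $f\in\{\pm1\}^d$ is a vector $\xi\in\{\pm1\}^d$ with independent coordinates and mean $\rho f$.

**Lemma 5:** There are $f_1,\dots,f_N\in\{\pm1\}^d$ with two properties.

(i) For every $\theta\in\mathbb R^d$, fewer than $d$ indices satisfy $|f_i^\top\theta|>\lambda\|\theta\|$.

(ii) Let $i$ have any distribution $p$ on $[N]$, and let $\xi$ be a noisy copy of $f_i$. Then every odd function $h:\{\pm1\}^d\to[-1,1]$ satisfies
$$\mathbb E\,h(\xi)\le\frac1{10}+\frac{{\rm KL}(p\,\|\,{\rm uniform})+1}\mu.$$

*Proof:* See Appendix E. ∎

Define the norm
$$|\theta|_0=\max\Big\{\lambda\|\theta\|,\ \max_i|f_i^\top\theta|\Big\},$$
and let $\mathcal B$ be the unit ball of its dual norm. This ball contains all the codewords. Although $\ln N$ is at least $\sqrt d$, the ball has a regularizer of only logarithmic range.

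**Lemma 6:** If $d\ge3$, then $\mathcal B$ satisfies Assumption 3 with range $U_0\le C\ln d$.

*Proof:* See Appendix F. ∎

Take $d=\lfloor D/k\rfloor$ and $\mu=\lceil\max\{\sqrt d,20S/k\}\rceil$. If $c$ is small enough, then $20\le\mu\le10^{-6}d$. Split $\mathbb R^{kd}$ into $k$ groups of $d$ coordinates. Let $\mathcal X$ consist of the vectors supported on one group and having $|\cdot|_0$-norm at most one. Let $z(x)=x$ and $\mathcal W=\mathcal B^k$.

Running mirror descent in each group with a common step size gives regret at most $\min_\eta\{kU_0/\eta+\eta T/2\}=\sqrt{2kU_0T}$. If $\ell_j$ of the $\ell$ points in (2) lie in group $j$, the left-hand side of (2) is at most $\sum_j\sqrt{2U_0\ell_j}\le\sqrt{2kU_0\ell}$. This proves (a).

For (b), draw hidden indices $i_1,\dots,i_k$ independently and uniformly from $[N]$. Given these indices, generate each example independently as follows.

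1. Draw a uniform group $j$, a uniform sign $\varepsilon$, and a noisy copy $\xi$ of $f_{i_j}$.
2. Let $x$ be $\varepsilon\xi/(\lambda\sqrt d)$, placed in group $j$. If this vector is not in $\mathcal X$, replace it by zero.
3. Let $y=\varepsilon\epsilon_0$, where $\epsilon_0=\rho\sqrt d/\lambda=\sqrt d/(500\mu)\ge c\epsilon$.

*The comparator.* For every $i$, the mean of $f_i^\top\xi$ has absolute value at most $\rho d\le\sqrt{\mu d}/100$. By Hoeffding's inequality, the replacement in item 2 has probability at most $2Ne^{-8\mu}\le1/100$.

Without the replacement, the prediction of $w=(f_{i_1},\dots,f_{i_k})$ has conditional mean $y$ and variance at most
$$\lambda^{-2}=10^4\epsilon_0^2\mu/d\le\epsilon_0^2/100.$$
Its mean square error is therefore at most $\epsilon_0^2/50$, and its mean absolute error is at most $\epsilon_0/7$.

*The learner.* Let $M$ be the state at the start of a round. Since the hidden indices are independent, $\sum_jI(i_j;M)\le S$.

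Fix $M$ and $j$. Clip $\hat y/\epsilon_0$ to $[-1,1]$ and average over the learner's fresh coins. The result is a function $h_0(\varepsilon\xi)$. Its correlation with $\varepsilon$ equals $\mathbb E\,h(\xi)$, where $h$ is the odd part of $h_0$. Apply Lemma 5(ii) to the posterior of $i_j$, and average over $M$ and $j$. The correlation is at most
$$\frac1{10}+\frac{S/k+1}\mu\le\frac15.$$
Clipping can only reduce the error, so $\mathbb E|\hat y-y|\ge\frac45\epsilon_0$. Consequently $\mathbb E(\hat y-y)^2\ge\frac{16}{25}\epsilon_0^2$.

Subtracting the comparator's loss and summing over the rounds gives (b) on average over the hidden indices. It therefore holds for some fixed choice of them. ∎

**Corollary 1:** Let $C_0$ be a sufficiently large constant and $1\le S\le cD$. Consider all dictionaries on $D$ features that satisfy Assumption 3 with $U\le C_0\ln D$, and all losses that satisfy Assumption 1. The largest minimax expected regret of $S$-bit learners over this family is
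$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\frac{DT}S}+\frac{T\sqrt D}S\Big\}\Big).$$
This holds both for adaptive adversaries and for i.i.d. data.

*Proof:* Theorem 2 gives the upper bound. Theorem 3 with $k=1$ gives the lower bound $c\min\{T,T\sqrt D/S\}$. The $\ell_1$ ball belongs to the family [4], and it forces regret $c\min\{T,\sqrt{DT/S}\}$. This last bound is due to [10], [7]; Appendix G derives it in our model. ∎

## V. EXAMPLES

*1) The standard RF-OMKL dictionary:* Here $D=ns$, and the group-norm regularizer of [4] has $U=\mathcal O(\log2n)$. For $S\le ns$, Theorem 2 gives regret
$$\tilde{\mathcal O}\big(\sqrt{nsT/S}+T\sqrt{ns}/S\big)$$
against the best kernel combination with $\|w_i\|\le1$. For a fixed average regret, the state is about the square root of that of Raker or BestOMKL.

*2) Large dictionaries on shared features:* Any $n$ normalized kernels have $V=\mathcal O(\log2n)$ [23], whether or not their matrices commute. Thus $\tilde{\mathcal O}(\sqrt{D\log2n}/\epsilon)$ bits and $\tilde{\mathcal O}(D/\epsilon^2)$ rounds suffice for average regret $\epsilon$. The number of rounds does not grow with $n$.

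*3) Matrix inputs:* Let the inputs be $p\times p$ matrices of operator norm at most one. Take the kernels ${\rm tr}(X^\top RX')$ with $R\succeq0$ and ${\rm tr}\,R=1$. Then $\mathcal W$ is the trace-norm ball, and $U=\mathcal O(\log2p)$ [4]. Hence $\tilde{\mathcal O}(p/\epsilon)$ bits suffice against an adaptive adversary, whereas matrix multiplicative weights stores order $p^2$ numbers.

We do not claim that these three bounds are optimal for the respective dictionaries.

## VI. CONCLUSIONS

We determined, up to logarithmic factors, the worst-case memory needed to compete with a kernel dictionary of given dimension and statistical complexity. Below the cost of storing all the weights, it is $\sqrt{VD}/\epsilon$ for Lipschitz losses. For smooth losses and oblivious data it is $\sqrt{VD/\epsilon}$.

The results concern the state kept between rounds. They do not reduce the workspace needed to solve (7), and we have not evaluated the algorithm numerically. It remains open whether the factor $U$ in Theorem 2 is necessary, and whether Theorem 1(b) holds against adaptive adversaries.

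## APPENDIX A
## PROOF OF LEMMA 1

Give a test with score $a$ after $j$ rounds the potential $\phi=e^{-\nu^2j}\cosh(\nu a)$, which is initially one. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, round $t$ increases $\phi$ by at most $\nu e^{-\nu^2j}\sinh(\nu a)g_t\bar v_t$.

The definition of $g_t$ gives $g_t\hat y_t\le g_tp_t+1/T$. Indeed, when clipping occurs, $g_t$ is zero or has the sign of $p_t$. Summing over tests and rounds and using (5), we obtain
$$
\sum_tg_t\hat y_t+\frac1K\sum_{\text{tests}}\phi_{\rm final}\le2. \tag{10}
$$
The first sum is at least $-2T$, so every final potential is at most $K(2+2T)$. Since $\nu^2|I|=1/4$, the final score has absolute value at most $C\Lambda\sqrt{|I|}$. Replacing $\bar v_t$ by $v_t$ changes it by at most one.

Fix a round. Write $\ell=\mathcal L(\cdot,y_t)$, and let $f\in[-1,1]$ be the comparator's prediction. Let $\tilde g_t$ be $g_t$ before rounding. Convexity gives
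$$\ell(\hat y_t)-\ell(f)\le g'_t(\hat y_t-f)\le\tilde g_t(\hat y_t-f).$$
The second inequality holds because, when the gradient is set to zero, $g'_t(\hat y_t-f)\le-|g'_t|$.

Under Assumption 2, integrating $\ell'(\hat y_t)-\ell'(u)$ between $f$ and $\hat y_t$ gives
$$\ell(\hat y_t)-\ell(f)\le g'_t(\hat y_t-f)-\tfrac12(g'_t-g_t^\circ)^2.$$
When the gradient is set to zero, this is at most $-\frac12[(g'_t)^2+(g'_t-g_t^\circ)^2]\le-\frac14(g_t^\circ)^2$. In both cases, therefore,
$$\ell(\hat y_t)-\ell(f)\le\tilde g_t(\hat y_t-f)-\tfrac14(\tilde g_t-g_t^\circ)^2.$$

Replacing $\tilde g_t$ by $g_t$ costs at most $4/T$ per round. We now sum over $t$, and use $\sum_tg_t\hat y_t\le2$ from (10) together with the symmetry of $\mathcal W$. This gives both regret bounds. ∎

## APPENDIX B
## PROOF OF LEMMA 2

For fixed $\theta$, limited independence gives
$$\mathbb E(\sigma^\top\theta)^2=\|\theta\|^2,\qquad\mathbb E(\sigma^\top\theta)^4\le3\|\theta\|^4,\qquad\mathbb E(\sigma^\top\theta)^{2\Lambda}\le\Lambda^\Lambda\|\theta\|^{2\Lambda}.$$
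Given at most $T+1$ fixed vectors of norm at most one, call $\sigma$ *good* if $|\sigma^\top\theta|\le2\sqrt\Lambda$ for each of them. By Markov's inequality, $\sigma$ fails to be good with probability at most $(T+1)4^{-\Lambda}\le1/16$.

If a random test on $I$ is good for $(z_t)_{t\in I}$, it is never clipped. Lemma 1 then gives
$$
|\sigma^\top G_I|\le C\Lambda^{3/2}\sqrt{|I|}. \tag{11}
$$

*Part (a).* We take a union bound over output sequences, as in [24]. Condition on the history before $I$. The sequence $(z_t,g_t)_{t\in I}$ is determined by the predictions in $I$. It therefore belongs to a fixed list of at most $(4T+1)^L\le2^{\Lambda L}$ candidates.

For each candidate, the Paley–Zygmund inequality gives $|\sigma^\top G_I|\ge\|G_I\|/2$ with probability at least $3/16$. With probability at least $1/8$, this holds and $\sigma$ is also good. The probability that some candidate has no such test among the $m$ tests is at most
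$$2^{\Lambda L}(7/8)^m\le2^{-2\Lambda}.$$
Otherwise, (11) bounds $\|G_I\|$ for the candidate that actually occurs. A union bound over fewer than $2T$ blocks proves (a).

*Part (b).* We use the following inequality [25]. For independent random symmetric matrices $X_j$,
$$\mathbb E\,{\rm tr}\exp\Big(\sum_jX_j\Big)\le{\rm tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$
Suppose that the $Y_j$ are independent, have size $n'\times n'$, and satisfy $0\preceq Y_j\preceq R\,{\rm Id}$. Then $\log\mathbb Ee^{-Y_j/R}\preceq-\mathbb EY_j/(2R)$. Apply the inequality to the matrices $-Y_j/R$ and the constant matrix $\sum_j\mathbb EY_j/(2R)$. By Markov's inequality, with probability at least $1-n'e^{-3\Lambda}$,
$$
\tfrac12\sum_j\mathbb EY_j\preceq\sum_jY_j+3\Lambda R\,{\rm Id}. \tag{12}
$$

The adversary is oblivious, so $G^\circ=\sum_{t\in I}g_t^\circ z_t$ is fixed. Write $G^\circ=\|G^\circ\|e$ with $\|e\|=1$. Let $A$ have the columns $z_t/\sqrt{|I|}$, $t\in I$, followed by $e$. Then $G_I=Aa$, where
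$$a=\Big(\big(\sqrt{|I|}\,(g_t-g_t^\circ)\big)_{t\in I},\ \|G^\circ\|\Big).$$
Since $\|G_I-G^\circ\|^2\le|I|H_I$, we have $\|a\|^2\le3|I|H_I+2\|G_I\|^2$.

Put $Y_j=A^\top\sigma_j\sigma_j^\top A$ if $\sigma_j$ is good for $e$ and $(z_t)_{t\in I}$, and $Y_j=0$ otherwise. We can take $R=8\Lambda$. The fourth-moment bound and the Cauchy–Schwarz inequality give
$$\mathbb EY_j\succeq\big(1-\sqrt{3/16}\big)A^\top A\succeq\tfrac12A^\top A.$$
Inequality (12) holds in all directions at once, so we may evaluate it at the random vector $a$. Using (11), we get
$$
\frac m4\|G_I\|^2\le Cm\Lambda^3|I|+24\Lambda^2\big(3|I|H_I+2\|G_I\|^2\big).
$$
Since $m\ge384\Lambda^2$, the last term can be absorbed on the left. A union bound over the blocks proves (b). ∎

## APPENDIX C
## PROOF OF LEMMA 3

Let $u_1,\dots,u_m$ lie in the closure of $z(\mathcal X)$, and let $a_1\ge\dots\ge a_m\ge a_{m+1}=0$. Summation by parts and (2) give
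$$
\mathbb E\Big\|\sum_j\varepsilon_ja_ju_j\Big\|_{\mathcal Q}
\le\sum_\ell(a_\ell-a_{\ell+1})\sqrt{V\ell}
\le\sqrt V\sum_\ell\frac{a_\ell}{\sqrt\ell}
\le\sqrt{V(1+\ln m)}\,\|a\|.
$$
By reordering and changing signs, the final bound holds for all real coefficients.

The lists of $I$ affect no prediction until $I$ ends, so they are independent of $G_I$. Condition on $G_I$. By (4), the estimate (6) is unbiased, and $\mathbb E(u^\top G_I)^2=\|G_I\|^2/D$. By symmetrization and the preceding bound, its expected $\|\cdot\|_{\mathcal Q}$-error is at most
$$2\sqrt{VD(1+\ln m)/m}\,\|G_I\|.$$
Rounding adds at most $1/T$. Hence each estimate, with probability at least $3/4$, lies within
$$r_0=8\sqrt{VD(1+\ln m)/m}\,\|G_I\|+1/T$$
of $G_I$.

By Hoeffding's inequality, more than half of the $24\Lambda$ estimates do so, except with probability $e^{-3\Lambda}$. The selected ball then has radius at most $2r_0$ and contains one of these estimates. Its center is within $3r_0$ of $G_I$. A union bound over the sibling pairs completes the proof. ∎

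## APPENDIX D
## PROOF OF LEMMA 4

Write $\eta=\eta_J$ and $\Phi(\theta)=\max_{w\in\mathcal W}\{w^\top\theta-\psi(w)/\eta\}$. This function is 1-Lipschitz in $\|\cdot\|_{\mathcal Q}$, and
$$
\Phi(\theta)-\Phi(0)\ge\|\theta\|_{\mathcal Q}-U/\eta. \tag{13}
$$
Its gradient is the maximizer. By strong convexity,
$$|(\nabla\Phi(\theta+E)-\nabla\Phi(\theta))^\top G|\le\eta\|E\|_*\|G\|_*.$$

Define $\theta_J=0$. If a block $P\subseteq J$ has halves $(I,I')$, define $\theta_I=\theta_P$ and $\theta_{I'}=\theta_P+\hat G_I$. On a leaf $I$, the leader (7) of $J$ is then $w_t=\nabla\Phi(\theta_I)$. For each block $I\subseteq J$, put
$$\Gamma(I)=\Phi(\theta_I+G_I)-\Phi(\theta_I)-\sum_{t\in I}g_tw_t^\top z_t.$$

For a leaf, smoothness gives $\Gamma(I)\le\eta\|G_I\|_*^2/2$. For a block $P$ with halves $(I,I')$, put $\theta=\theta_P+G_I$. Then
$$
\Gamma(P)-\Gamma(I)-\Gamma(I')=\Phi(\theta+G_{I'})-\Phi(\theta)-\Phi(\theta+E_I+G_{I'})+\Phi(\theta+E_I).
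$$
The Lipschitz property bounds this by $2\|E_I\|_{\mathcal Q}$. Integrating the gradient bound along $G_{I'}$ bounds it by $\eta\|E_I\|_*\|G_{I'}\|_*$.

Summing over the tree shows that $\Gamma(J)$ is at most the last two terms of (8). Lemma 1, applied to the leader test, gives $\sum_{t\in J}g_tw_t^\top z_t\le C\Lambda\sqrt{|J|}$. Combining these bounds with (13) proves (8). ∎

Under Assumption 3, the same smoothness gives $\mathbb E\Phi(\sum_{j\le\ell}\varepsilon_jz(x_j))-\Phi(0)\le\eta\ell/2$. Using (13) and optimizing over $\eta$ yields $V\le2U$.

## APPENDIX E
## PROOF OF LEMMA 5

Draw the codewords independently and uniformly.

If (i) fails, some signed sum of $d$ codewords with distinct indices has Euclidean norm greater than $\lambda d$. A fixed such sum $Y$ satisfies $\mathbb E\exp(\|Y\|^2/(4d))\le2^{d/2}$. Hence (i) fails with probability at most
$$(2N)^d\,2^{d/2}e^{-\lambda^2d/4}<1/2.$$

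For (ii) we use hypercontractivity, as in [12], and then transfer the bound from the cube to the code. All $L_p$ norms are taken under the uniform measure on the cube. Let $\mathsf T_\rho h(f)$ be the mean of $h$ on a noisy copy of $f$. The Bonami–Beckner inequality [26] states that $\|\mathsf T_\varrho h\|_\mu\le\|h\|_2$ for $0\le\varrho\le(\mu-1)^{-1/2}$.

Suppose that $h$ has mean zero and $\|h\|_2\le1$. Since $\mathsf T_\rho=\mathsf T_{1/\sqrt\mu}\mathsf T_{1/100}$, we get $\|\mathsf T_\rho h\|_\mu\le1/100$. The inequality $(u-\frac1{20})_+\le(20|u|)^\mu$ then gives
$$\mathbb E_f\big(\mathsf T_\rho h(f)-\tfrac1{20}\big)_+\le5^{-\mu}.$$

Next, $\mathsf T_\rho h(f)$ is the $L_2$ inner product of $h$ with the function $\xi\mapsto\prod_j(1+\rho f(j)\xi(j))$. Since $d\le\mu^2$, this function has $L_2$ norm $(1+\rho^2)^{d/2}\le e^{\mu/20000}$.

We apply symmetrization and the contraction principle [27]. The latter states that composing a class with a 1-Lipschitz map does not increase its Rademacher average. Taking the supremum over all $h$ as above, we obtain
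$$
\mathbb E\sup_h\frac1N\sum_{i=1}^N\big(\mathsf T_\rho h(f_i)-\tfrac1{20}\big)_+\le5^{-\mu}+\frac{2e^{\mu/20000}}{\sqrt N}\le3e^{-1.4\mu}.
$$
The supremum is therefore at most $6e^{-1.4\mu}$ with probability at least $1/2$. Fix a code for which this bound and (i) both hold.

Let $p$ and $h$ be as in (ii). The indices with $Np_i\le e^\mu$ contribute at most
$$\tfrac1{20}+6e^{-0.4\mu}\le\tfrac1{10}$$
to $\sum_ip_i\mathsf T_\rho h(f_i)$. The remaining indices contribute at most their total mass. This mass is at most
$$\frac1\mu\sum_ip_i\big(\ln(Np_i)\big)_+\le\frac{{\rm KL}(p\,\|\,{\rm uniform})+1}\mu.$$
This proves (ii). ∎

## APPENDIX F
## PROOF OF LEMMA 6

Let $f$ range over the $2N$ signed codewords, and put $a_f(\theta)=f^\top\theta-\lambda\|\theta\|$. By Lemma 5(i), fewer than $d$ of these numbers are positive at any point. With $p=2\lceil\ln d\rceil\ge4$, define
$$F(\theta)=\sum_f\big(a_f(\theta)\big)_+^p,\qquad P(\theta)=F(\theta)^{2/p}+\lambda^2\|\theta\|^2.$$
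Then $P(0)=0$. Since $|\theta|_0\le F(\theta)^{1/p}+\lambda\|\theta\|$, we also have $P(\theta)\ge|\theta|_0^2/2$.

Differentiate along a line $\theta+\tau\delta$ that avoids the origin. Each $a_f$ satisfies $|a_f'|\le2|\delta|_0$ and $a_f''\le0$. By Hölder's inequality over the positive terms,
$$F''\le4p(p-1)|\delta|_0^2\sum_f(a_f)_+^{p-2}\le4p(p-1)|\delta|_0^2\,d^{2/p}F^{1-2/p}.$$
We have $d^{2/p}\le e$. Hence, for every $\zeta>0$, the second derivative of $(F+\zeta)^{2/p}$ is at most $8e(p-1)|\delta|_0^2$. The second derivative of $\lambda^2\|\cdot\|^2$ is at most $2|\delta|_0^2$. Let $\zeta\to0$ and extend to all lines by continuity. With $\beta=8ep$, this gives
$$P(\theta+\delta)+P(\theta-\delta)-2P(\theta)\le\beta|\delta|_0^2.$$

The function $P$ need not be convex, but its conjugate $P^*(w)=\sup_\theta\{w^\top\theta-P(\theta)\}$ is. Let $|\cdot|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. Then $0\le P^*(w)\le|w|_{\mathcal B}^2/2$, so $P^*$ is finite and continuous.

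Evaluating the suprema at $\theta+\delta$ and $\theta-\delta$ gives
$$P^*(w+v)+P^*(w-v)\ge2\big(w^\top\theta-P(\theta)\big)+2v^\top\delta-\beta|\delta|_0^2.$$
Maximizing over $\theta$ and $\delta$, we obtain
$$P^*(w+v)+P^*(w-v)-2P^*(w)\ge|v|_{\mathcal B}^2/\beta.$$
Thus $\psi=\beta P^*$ is 1-strongly convex with respect to $|\cdot|_{\mathcal B}$. On $\mathcal B$ it takes values in $[0,\beta/2]$. ∎

## APPENDIX G
## THE LOWER BOUND FOR THE $\ell_1$ BALL

This is the hide-and-seek argument of [10]. Use the absolute loss, a uniform sign $y$, and $z=y\xi$. Under $\mathbb P_0$, the vector $\xi$ is uniform on $\{\pm1\}^D$. Under $\mathbb P_j$, its $j$-th coordinate instead has mean
$$\omega=\min\Big\{\frac12,\ \frac18\sqrt{\frac D{ST}}\Big\}.$$

Let $M_t$ be the state after round $t$, and put $a_{t,j}=\mathbb E_0[\xi_t(j)\mid M_1,\dots,M_t]$. Given the earlier states, the likelihood ratio of $M_t$ is $1+\omega a_{t,j}$. Hence the laws of the state sequence satisfy
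$${\rm KL}(\mathbb P_0\|\mathbb P_j)\le\omega^2\sum_t\mathbb E_0a_{t,j}^2.$$
Pinsker's inequality and the independence of the coordinates give
$$\sum_j\mathbb E_0a_{t,j}^2\le2I(\xi_t;M_t\mid M_1,\dots,M_{t-1})\le2S.$$
So the total variation distance between these laws, averaged over $j$, is at most $\omega\sqrt{ST/D}\le1/8$.

Given the state, let $h(z)$ be the mean of the prediction clipped to $[-1,1]$. Under $\mathbb P_j$, its correlation with $y$ is $\omega\hat h(\{j\})$, where $\hat h(\{j\})$ is the $j$-th first-order Fourier coefficient. The squares of these coefficients sum to at most one. Averaged over $j$, the learner's expected loss per round is therefore at least $1-\omega(D^{-1/2}+1/4)$.

The $j$-th coordinate has expected loss $1-\omega$. For $D\ge4$, some $j$ thus forces expected regret at least $\omega T/4$. ∎
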